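# A Combined Regression Estimator with an Arbitrary Nonparametric Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** We combine a parametric regression estimator with an arbitrary second estimator, which need not be linear, smooth or stable, and compare the result with both components at the full sample size $n$. The observations are i.i.d., known constants bound the regression function and the conditional variance, and the half-sample and full-sample parametric fits differ by $O(n^{-1/2})$. If the model is correct and is estimated at rate $\sqrt n$, the combination has the limit distribution of the parametric estimator. If the model is incorrect and the error density is bounded below on a sufficiently long fixed interval, its root mean squared error exceeds that of the second estimator by $O(\log n/\sqrt n)$. If the law of the response is a known regular function of its mean, another choice of the prior weight gives root mean squared error at most $\sqrt R+C\log(2+nR)/\sqrt n$, where $R$ is the smaller of the two risks. This bound is uniform over regression functions, covariate distributions and second estimators. Lower bounds for binary and Gaussian responses show that no method improves the order of its remainder.

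*AMS subject classifications:* 62G08, 62G20, 62C20.

*Key words and phrases:* aggregation; convex combination; leave-one-out; misspecification; oracle inequality; sample amplification.

## 1. INTRODUCTION

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the model

$$Y=\theta(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0. \tag{1.1}$$

The risk of an estimator $T$ is $R(T)=E\{T(X_0)-\theta(X_0)\}^2$, where $X_0$ is an independent copy of $X$. A parametric estimator $\hat f=f(\hat\beta,\cdot)$ typically has risk of order $1/n$ if its model is right, and is inconsistent otherwise. A nonparametric estimator $\hat g$ is safer but slower. Building on Olkin and Spiegelman (1987), Ullah and Vinod (1993), and Burman and Chaudhuri (1994), Fan and Ullah (1999) studied

$$\hat\theta(x)=\hat\lambda\hat f(x)+(1-\hat\lambda)\hat g(x), \tag{1.2}$$

where $\hat g$ is a kernel estimator and $\hat\lambda$ is fitted to leave-one-out predictions. Their message is that (1.2) has the parametric rate under the model and never has a slower rate than $\hat g$. They close by suggesting that other estimators be used for $\hat g$.

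We ask whether this principle holds for *every* $\hat g$, with leading constant one, and uniformly in $\theta$. The two usual methods do not settle the question.

Leave-one-out weights can fail. Let the responses be fair signs, let $\hat f=\theta=0$, and let $\hat g$ be the product of its training responses. With probability $1/2$ every leave-one-out prediction is exact. Least squares then gives all the weight to $\hat g$, whose loss is one.

Aggregation on held-out data applies to any $\hat g$; see Yang (2001), van der Laan, Polley, and Hubbard (2007), and Juditsky, Rigollet, and Tsybakov (2008). Zhou (2026) uses held-out data to choose between a fixed predictor and a nonparametric correction of it. In these results the benchmark is $\hat g$ trained on fewer than $n$ observations. This matters even for natural estimators: in sparse regression, removing a small fraction of the sample can turn almost exact recovery into no recovery (Reeves, Xu, and Zadik, 2019).

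Comparisons at the full sample size are available mainly for fixed designs and special estimators. Leung and Barron (2006), Dalalyan and Salmon (2012), Bellec (2018), and Peng (2026) treat affine estimators. Bellec and Zhang (2021) treat Lipschitz estimators, with a remainder that can be much larger than the parametric risk. Baraud, Giraud, and Huet (2014) allow arbitrary estimators, but their bound has a leading constant above one and depends on how well the estimators are approximated by linear spaces.

In this paper we construct a weight $\hat\lambda=\hat\lambda(x)$ that uses $\hat g$ only by running it on data sets of size $n$. We assume that $\theta$ and $\mathrm{Var}(Y\mid X)$ are bounded, and that the parametric fit changes by $O(n^{-1/2})$ when half the sample is removed. The main result also requires the law of the response to be a known regular function of its mean. It states that

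$$\sqrt{R(\hat\theta)}\le\sqrt{R_*}+C\,\frac{\log(2+nR_*)}{\sqrt n},\qquad R_*=\min\{R(\hat f),R(\hat g)\}. \tag{1.3}$$

Thus $R(\hat\theta)=O(1/n)$ when $R_*=O(1/n)$, and $R(\hat\theta)\le(1+o(1))R_*$ when $nR_*\to\infty$. The constant does not depend on $\hat g$ or on the distribution or dimension of $X$, and no smoothness of $\theta$ is needed. The remainder has the best possible order, including the logarithm. When the model is either correct or at a fixed distance from the truth, we obtain results that need no knowledge of the error law.

The method replaces some responses by responses simulated from the parametric fit, and uses the true values for validation. The estimator $\hat g$ is not told which responses are simulated. Hiding synthetic observations in one half of a sample, after fitting their law on the other half, is the sample amplification device of Axelrod, Garg, Sharan, and Valiant (2020). The weights follow the fixed-share rule of Herbster and Warmuth (1998). Their update is of the kind used by Wintenberger (2017) and in $Q$-aggregation (Dai, Rigollet, and Zhang, 2012), with the exponential replaced by the quadratic of Catoni (2012). The point of estimation is treated symmetrically with the sample, as in Haussler, Littlestone, and Warmuth (1994).

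Two further steps give (1.3). First, the weights are defined by a recursion that is nearly stationary. This bounds the error of the last prediction, whereas the usual analysis bounds an average over sample sizes. Second, the closer the model is to the truth, the better the simulated responses are hidden; and the farther it is, the less weight it receives against a good $\hat g$. These two effects cancel in the bound.

Section 2 defines the estimator. Sections 3, 4, and 5 treat correct, incorrect, and approximately correct models. Section 6 gives the lower bounds, and Section 7 discusses limitations. All proofs are in Section 8.

## 2. THE COMBINED ESTIMATOR

We write $\|g\|^2=Eg(X_0)^2$, with the expectation taken over $X_0$ only. Let $n\ge2$ and $m=\lfloor n/2\rfloor$, and let $\mathcal D$ consist of observations $m+1,\dots,n$. From $\mathcal D$ alone we compute

- a *pilot* $\tilde f$, ordinarily the parametric fit on $\mathcal D$;
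- a *simulator* $q(\cdot\mid x)$, which is a probability law with mean $\tilde f(x)$.

We describe the procedure for $M$ estimators $\hat g_1,\dots,\hat g_M$, each defined on samples of size $n$. The pilot has index $0$. Fix a probability vector $\pi=(\pi_0,\dots,\pi_M)$ with positive entries.

**One update.** Let $B$ and $\sigma^2$ be the bounds in Assumption A below, and put

$$\eta=(8\sigma^2+50B^2)^{-1},\qquad \phi(z)=1+z+z^2/2.$$

Note that $\phi\ge1/2$. Given a probability vector $v$, predictions $\mu=(\mu_0,\dots,\mu_M)$, and a response $y$, define

$$\bar\mu=\sum_jv_j\mu_j,\qquad d_j=\mu_j-\bar\mu,\qquad z_j=\eta d_j\{2(y-\bar\mu)-d_j/2\},$$

$$U_j(v,\mu,y)=\frac{v_j\phi(z_j)}{\sum_lv_l\phi(z_l)}. \tag{2.1}$$

**The weights.** Fix covariates $x_0,\dots,x_m$. For responses $\mathbf y=(y_0,\dots,y_m)$, the random probability vector $w(\mathbf y)$ is computed as follows.

1. With probability $1/n$, return $\pi$. Otherwise continue.
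2. Draw $I$ uniformly from $\{0,\dots,m\}$. Form $\mathbf y'$ by replacing $y_I$ with a draw from $q(\cdot\mid x_I)$.
3. Compute $v=w(\mathbf y')$ by the same procedure.
4. Set $\mu_0=\tilde f(x_I)$. For $j\ge1$, train $\hat g_j$ on $\mathcal D$ together with the pairs $(x_i,y_i)$, $i\ne I$, and let $\mu_j$ be its value at $x_I$.
5. Return $(1-1/n)\,U(v,\mu,y_I)+\pi/n$.

Every draw, including any made inside $\hat g_j$, uses fresh randomness. Each training set in Step 4 has exactly $n$ observations. The recursion performs $n-1$ updates on average.

**The estimator.** To estimate $\theta(x)$, take $x_0=x$, draw $y_0$ from $q(\cdot\mid x)$, and take $(x_i,y_i)=(X_i,Y_i)$ for $1\le i\le m$. Call the resulting weights $\hat w(x)$, and put

$$\tilde\theta(x)=\hat w_0(x)\tilde f(x)+\sum_{j=1}^M\hat w_j(x)\hat g_j(x). \tag{2.2}$$

Here $\hat g_j$ is trained on the $n$ real observations. Simulated responses enter only through the weights.

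Except in Theorem 5.2 and Lemmas 8.1–8.3, we take $M=1$, $\hat g_1=\hat g$, and $\pi=(1-\alpha,\alpha)$ with $0<\alpha\le1/2$. Let $\hat f$ be the parametric fit on the whole sample. The combined estimator is

$$\hat\theta(x)=\hat\lambda(x)\hat f(x)+\{1-\hat\lambda(x)\}\hat g(x),\qquad\hat\lambda(x)=\hat w_0(x). \tag{2.3}$$

By Jensen's inequality, all our upper bounds remain true if the weights are averaged over the auxiliary randomness used to compute them.

## 3. CORRECT PARAMETRIC SPECIFICATION

The following conditions are used throughout Sections 3–5.

**Assumption A.**

(A1) The observations are i.i.d., with $X$ in an arbitrary measurable space. For known positive constants $B$ and $\sigma$, we have $|\theta|\le B$ and $\mathrm{Var}(Y\mid X)\le\sigma^2$.

(A2) All estimators take values in $[-B,B]$. Reordering the training sample does not change the law of the output of $\hat g_j$. The simulator has variance at most $\sigma^2$, and $E\|\hat f-\tilde f\|^2\le K/n$.

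These conditions place no real restriction on $\hat g$. Truncation does not increase its risk, and shuffling its input does not change the risk. The last condition in (A2) is the mean square form of the usual statement that both parametric fits approach the same function at rate $\sqrt n$. It holds trivially if one takes $\hat f=\tilde f$. From now on, $C$ denotes constants that depend only on $B$, $\sigma$, and $K$, unless we say otherwise.

We first examine the weight.

**LEMMA 3.1.** *Under* (A1) *and* (A2), *for every $x$,*

$$E\{1-\hat\lambda(x)\mid\mathcal D,X_1,\dots,X_m\}\le\alpha\exp\Big[8\eta\sum_{i=1}^m\{\tilde f(X_i)-\theta(X_i)\}^2\Big].$$

For a correct regular model the exponent is bounded in probability. No choice of $\hat g$ can then raise its weight much above the prior value.

**THEOREM 3.2.** *Assume* (A1) *and* (A2), *let $\alpha=1/n$, and suppose that $n\|\tilde f-\theta\|^2=O_p(1)$. Then, for every $x$ and every sequence of estimators $\hat g$,*

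$$\hat\theta(x)-\hat f(x)=O_p(n^{-1}).$$

*In particular, if $\sqrt n\{\hat f(x)-\theta(x)\}\to N(0,\omega^2(x))$ in distribution, then $\sqrt n\{\hat\theta(x)-\theta(x)\}$ has the same limit.*

In expansion (3.1) of Fan and Ullah (1999), the kernel estimator contributes a term of the same order as the parametric error. Here the second estimator contributes nothing at that order, so an efficient $\hat f$ gives an efficient $\hat\theta$.

## 4. INCORRECT PARAMETRIC SPECIFICATION

Suppose now that $\|\tilde f-\theta\|\ge\delta_0>0$ for every value of $\mathcal D$. This holds if $\tilde f$ belongs to a model at distance $\delta_0$ from $\theta$. We need a condition under which a simulated response could pass for a real one. Let $P(\cdot\mid x)$ be the conditional law of $Y$.

(A3) For every $\mathcal D$ and $x$, the law $q(\cdot\mid x)$ has a density $L(x,\cdot)$ with respect to $P(\cdot\mid x)$, and $\int L(x,y)^4P(dy\mid x)\le K$.

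This requires no knowledge of the error law. For example, suppose that the conditional density of $\varepsilon$ is bounded below on $[-2B-1,2B+1]$, uniformly in $x$. Then (A3) holds when $q(\cdot\mid x)$ is uniform on $[\tilde f(x)-1,\tilde f(x)+1]$, and we may take $\sigma\ge1$ to satisfy (A2). The errors can be heteroscedastic, skewed and heavy tailed.

**LEMMA 4.1.** *Assume* (A1)–(A3), *$\|\tilde f-\theta\|\ge\delta_0$, and $1/n\le\alpha\le1/2$. Then, with $C$ depending also on $\delta_0$,*

$$E\hat\lambda(X_0)\le C\{R(\hat g)+(\log n)^2/n\}.$$

The weight left on a wrong model is thus governed by the *squared* error of $\hat g$.

**THEOREM 4.2.** *Under the assumptions of Lemma* 4.1, *and with $C$ depending also on $\delta_0$:*

(a) $\sqrt{R(\hat\theta)}\le\sqrt{R(\hat g)}+C\log n/\sqrt n$.

(b) *If $c_n>0$ and $c_n\{R(\hat g)+(\log n)^2/n\}\to0$, there are sets $\mathcal X_n$ with $P(X\in\mathcal X_n)\to1$ such that*

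$$\sup_{x\in\mathcal X_n}c_nE|\hat\theta(x)-\hat g(x)|\to0.$$

Part (b) applies when $c_n\to\infty$ is the convergence rate of $\hat g$, in the sense that $R(\hat g)=O(c_n^{-2})$ and $c_n=O(\sqrt n)$. Outside a set of vanishing probability, $\hat\theta(x)$ then inherits any normal approximation for $\hat g(x)$, with the same bias and variance. For the weight of Fan and Ullah, the wrong model shifts the center of the limit (their Theorem 4.2).

## 5. APPROXIMATELY CORRECT PARAMETRIC SPECIFICATION

We now place no restriction on the size or direction of the misspecification. For this we strengthen (A3), so that the simulator is accurate wherever the pilot is.

(A3′) Condition (A3) holds, and for every $\mathcal D$ and $x$,

$$\int\{L(x,y)-1\}^4P(dy\mid x)\le K\{\tilde f(x)-\theta(x)\}^4.$$

If the response law belongs to a known family indexed by its mean, we simulate from the member with mean $\tilde f(x)$. Direct calculation gives (A3′) for

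- responses in $\{-1,1\}$ with $B<1$;
- Gaussian errors with a known variance function bounded away from zero;
- errors with a known density whose logarithm is Lipschitz, such as the Laplace, logistic, and finite-variance Student densities.

In the binary case nothing is assumed beyond a positive noise level. The next theorem is our main result.

**THEOREM 5.1.** *Under* (A1), (A2), *and* (A3′), *for all $n\ge2$ and $0<\alpha\le1/2$,*

$$\sqrt{R(\hat\theta)}\le\sqrt{R(\hat f)}+\frac C{\sqrt n}\log\{2+nR(\hat f)\}, \tag{5.1}$$

$$\sqrt{R(\hat\theta)}\le\sqrt{R(\hat g)}+\frac C{\sqrt n}\log\frac{2+nR(\hat g)}\alpha. \tag{5.2}$$

*In particular,* (1.3) *holds when $\alpha=1/2$.*

To interpret the theorem, let $\delta_n$ be the distance from $\theta$ to the model, and suppose that $R(\hat f)\le\delta_n^2+O(1/n)$. Take $\alpha=1/2$. If $\delta_n=O(n^{-1/2})$, then $R(\hat\theta)=O(1/n)$, however badly $\hat g$ behaves. If $n\delta_n^2$ and $nR(\hat g)$ both diverge, however slowly, then

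$$R(\hat\theta)\le(1+o(1))\min\{\delta_n^2,R(\hat g)\}.$$

Here $\theta$, $\hat g$, and the distribution of $X$ may all change with $n$.

The choice $\alpha=1/n$ gives one estimator to which Theorems 3.2, 4.2, and 5.1 all apply. The only loss is that the logarithm in (5.2) becomes $\log n$.

The method also accepts a library of estimators. The remainder is then governed by the risk of the pilot, which may be any estimator based on $\mathcal D$.

**THEOREM 5.2.** *Assume* (A1), (A2), *and* (A3′), *let $M\ge1$, and let $\pi$ be uniform. The estimator* (2.2) *satisfies*

$$R(\tilde\theta)\le\min\{R(\tilde f),R(\hat g_1),\dots,R(\hat g_M)\}+C\Big\{\sqrt{\frac{R(\tilde f)}n}+\frac1n\Big\}\log\big[M\{2+nR(\tilde f)\}\big].$$

## 6. LOWER BOUNDS

For large $nR_*$, inequality (1.3) allows an excess risk of order $\sqrt{R_*/n}\,\log(nR_*)$. For two fixed functions, or two affine estimators of bounded operator norm in the Gaussian fixed-design model, an excess of order $1/n$ is attainable (Bellec, 2018). We now show that the larger remainder is necessary for general $\hat g$, even when the model consists of the zero function alone.

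Write $R_\theta(T)$ for the risk at $\theta$. Let $X$ be uniform on $[0,1]$, and consider either

- (i) responses in $\{-1,1\}$, with $r\le\sqrt n/2$; or
- (ii) standard normal errors independent of $X$, with $r\le n^{1/4}$.

**THEOREM 6.1.** *There are absolute constants $c,r_0>0$ with the following property. In either setting, for every $r\ge r_0$ in the stated range, there is an estimator $\hat g$, symmetric in the observations and bounded by $1/2$, such that any estimator $T$ with $R_0(T)\le\sqrt r/n$ satisfies*

$$\sqrt{R_\theta(T)}\ge\sqrt{R_\theta(\hat g)}+c\,\frac{\log r}{\sqrt n}$$

*for some $\theta$ with $|\theta|\equiv r/\sqrt n$ and $r^2/6\le nR_\theta(\hat g)\le r^2$.*

The competitor $T$ need not be a convex combination, and it may be designed with full knowledge of $\hat g$ and $r$. If it keeps the parametric rate at zero, it must pay the remainder in (1.3) elsewhere. For binary responses this covers every order of $R_*$ between $1/n$ and one. The estimator $\hat g$ in the proof is the posterior mean in a regression with one relevant variable among many.

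Some noise condition such as (A3) is also necessary.

**PROPOSITION 6.2.** *Let the responses lie in $\{-1,1\}$, and allow $|\theta|=1$. For every $n$ there is an estimator $\hat g$ such that every $T$ satisfies, for some $\theta$ with $|\theta|\equiv1$,*

$$R_\theta(T)\ge R_\theta(\hat g)+1/16-4R_0(T).$$

## 7. CONCLUDING COMMENTS

Under the conditions of Section 5, any regression estimator can be given the parametric rate on a chosen model while keeping its own risk, to first order, wherever that risk is large compared with $1/n$. The property is not special to kernel smoothers.

Three limitations should be noted. First, the weight depends on $x$, and each evaluation takes about $n$ refits of $\hat g$. We have not optimized the constants or studied the method numerically.

Second, the risk bounds are integrated over $x$. A uniform analogue at a fixed point is excluded by the constrained risk inequality of Brown and Low (1996).

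Third, Theorem 5.1 uses the form of the response law. For a general simulator satisfying (A3), Lemma 8.4 gives a similar bound with an extra factor $\kappa$, which compares the error of the simulator with the error of the pilot. Whether (1.3) is attainable with a completely unknown error law remains open.

## 8. TECHNICAL LEMMAS AND PROOFS

We begin with four lemmas. In the notation of (2.1), put $V=\sum_jv_jd_j^2$.

**LEMMA 8.1.** *Fix a positive probability vector $v$ and $\mu\in[-B,B]^{M+1}$. Let $y$ have mean $\vartheta\in[-B,B]$ and variance at most $\sigma^2$, and write $U=U(v,\mu,y)$. Then*

(a) $E\log(v_j/U_j)\le\eta\{(\mu_j-\vartheta)^2-(\bar\mu-\vartheta)^2-V/4\}$ *for every $j$;*

(b) *if $M=1$, then* $EU_1\le v_1\{1+8\eta(\vartheta-\mu_0)^2\}$.

*Proof.* Since $|2(\vartheta-\bar\mu)-d_j/2|\le5B$,

$$Ez_j=2\eta d_j(\vartheta-\bar\mu)-\eta d_j^2/2,\qquad Ez_j^2\le\eta^2d_j^2(4\sigma^2+25B^2)=\eta d_j^2/2. \tag{8.1}$$

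Let $S=\sum_lv_l\phi(z_l)$. Because $\sum_lv_ld_l=0$, we have $\sum_lv_lz_l=-\eta V/2$. Consequently

$$S\ge1-\eta V/2\ge1/2,\qquad E\log S\le ES-1\le-\eta V/4. \tag{8.2}$$

For every real $z$ we have $\log\phi(z)\ge z-z^2/2$. Indeed, $\phi(z)\ge e^z$ for $z\le0$, and $\phi(z)\ge1+z$ for $z\ge0$. Hence (8.1) gives

$$-E\log\phi(z_j)\le\eta\{d_j^2-2d_j(\vartheta-\bar\mu)\}=\eta\{(\mu_j-\vartheta)^2-(\bar\mu-\vartheta)^2\}.$$

As $\log(v_j/U_j)=\log S-\log\phi(z_j)$, this proves (a).

If $M=1$, then $d_1(\bar\mu-\mu_0)=V$. Writing $\Delta=\vartheta-\mu_0$, we obtain from (8.1)

$$E\phi(z_1)\le1+2\eta d_1\Delta-\eta d_1^2/4-2\eta V\le1+4\eta\Delta^2-2\eta V.$$

Divide by the lower bound for $S$ in (8.2) to obtain (b). ∎

Until the end of Lemma 8.4, all expectations are conditional on $\mathcal D$, and $\|\xi\|_p=(E|\xi|^p)^{1/p}$. We assume (A1)–(A3).

Adjoin an independent observation $(X_0,Y_0)$. Take the covariates $X_0,\dots,X_m$ and the real responses $\mathbf Y=(Y_0,\dots,Y_m)$. Apply Steps 2–5 to $\mathbf Y$, obtaining $I$, $\mathbf Y'$, $v$, $\mu$, and an output $w^+$. Using an independent coin, let $w$ equal $\pi$ with probability $1/n$ and $w^+$ otherwise. Thus $w$ is a realization of $w(\mathbf Y)$, and $v$ is a realization of $w(\mathbf Y')$. Define

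$$L_i=L(X_i,Y_i),\qquad\Lambda=\frac1{m+1}\sum_{i=0}^mL_i,\qquad\rho=n\|\Lambda-1\|_4,$$

$$s_j^2=nE\{\mu_j-\theta(X_I)\}^2,\qquad t^2=nE\big[\{\bar\mu-\theta(X_I)\}^2+V/4\big].$$

In particular, $s_0^2=n\|\tilde f-\theta\|^2$.

**LEMMA 8.2.**

(a) *The triple $(X_I,v,\mu)$ has the same law as*

$$\big(X_0,\ \hat w(X_0),\ (\tilde f,\hat g_1,\dots,\hat g_M)(X_0)\big).$$

(b) *Given the covariates, $I$, $v$, and $\mu$, the response $Y_I$ has law $P(\cdot\mid X_I)$.*

(c) *For nonnegative measurable functions $F$ and $G$,*

$$E\{F(v)G(X_I)\}=E\Big\{F(w)\,\frac1{m+1}\sum_{i=0}^mG(X_i)L_i\Big\}.$$

(d) *We have $\rho\le C\sqrt n$. Under* (A3′), *we have $\rho\le C(1+s_0)$.*

*Proof.* Given $I=0$, the triple in (a) is constructed exactly as in Section 2, with $x=X_0$. Given $I=i$, interchange the labels $0$ and $i$. This preserves the law of the data. It also preserves the law of the procedure, because the indices are drawn uniformly and the estimators ignore order. This proves (a).

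Given $I$ and the covariates, both $v$ and $\mu$ are functions of $(Y_i)_{i\ne I}$ and of independent auxiliary variables. This proves (b).

Given $I=i$ and the covariates, the law of $\mathbf Y'$ has density $L_i$ with respect to that of $\mathbf Y$. Moreover, $v$ is obtained from $\mathbf Y'$ by the same Markov kernel that produces $w$ from $\mathbf Y$. Averaging over $i$ proves (c).

The variables $L_i-1$ are i.i.d. with mean zero, and $m+1\ge n/2$. Expanding the fourth power gives

$$\rho^4\le C\big[nE(L_0-1)^4+n^2\{E(L_0-1)^2\}^2\big].$$

Both moments are bounded under (A3). Under (A3′), both are at most $C\|\tilde f-\theta\|^2=Cs_0^2/n$, because $|\tilde f-\theta|\le2B$. This proves (d). ∎

By part (a), $s_j^2/n$ is the conditional risk of the $j$th candidate, and $t^2/n$ bounds the conditional risk of $\tilde\theta$. Put

$$\Psi_j=-\log w_j,\qquad\ell_j=\log\{(2+s_j+\rho)/\pi_j\}.$$

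**LEMMA 8.3.** *For every $j$,*

$$t^2\le s_j^2+C\{1+\log(1/\pi_j)+\rho\|\Psi_j\|_{4/3}\}, \tag{8.3}$$

$$\|\Psi_j\|_{12}\le C\ell_j. \tag{8.4}$$

*Proof.* Let $F(u)=-\log u+\pi_j/(nu)$, which is nonnegative on $(0,1]$. Step 5 says that

$$(1-1/n)U_j=w_j^+\{1-\pi_j/(nw_j^+)\}.$$

Take logarithms, and use $-\log(1-u)\ge u$ and $-\log(1-1/n)\le2/n$. This gives $F(w_j^+)\le-\log U_j+2/n$.

By Lemma 8.2(b), we may apply Lemma 8.1(a) conditionally, with $\vartheta=\theta(X_I)$. Hence

$$EF(w_j^+)\le E(-\log v_j)+\{\eta(s_j^2-t^2)+2\}/n.$$

Next, $EF(w_j)\le EF(w_j^+)+F(\pi_j)/n$. Also $E(-\log v_j)=E(\Lambda\Psi_j)$ by Lemma 8.2(c). Let $H=E(1/w_j)$, which is finite because $w_j\ge\pi_j/n$. Combining these facts and multiplying by $n$ yields

$$\eta t^2+\pi_jH\le\eta s_j^2+3+\log(1/\pi_j)+nE\{(\Lambda-1)\Psi_j\}. \tag{8.5}$$

By Hölder's inequality, the last term is at most $\rho\|\Psi_j\|_{4/3}$. This proves (8.3).

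Markov's inequality gives $P(\Psi_j>\log H+u)\le e^{-u}$, so

$$\|\Psi_j\|_{4/3}\le\|\Psi_j\|_{12}\le\log H+C. \tag{8.6}$$

Put $H'=\pi_jH$. Then $\log H\le\log(1/\pi_j)+\sqrt{H'}$ and $\rho\sqrt{H'}\le(H'+\rho^2)/2$. Substituting these bounds and (8.6) into (8.5) gives

$$H'\le C\big[s_j^2+\rho^2+(1+\rho)\{1+\log(1/\pi_j)\}\big]\le C\{(2+s_j+\rho)/\pi_j\}^2.$$

Thus $\log H\le C\ell_j$, and (8.4) follows from (8.6). ∎

The factor $\rho$ in (8.3) can be large when the pilot is poor. The next lemma shows that, for $M=1$, this is offset by the small weight of the pilot.

**LEMMA 8.4.** *Let $M=1$ and $\kappa=1+\rho/(1+s_0)$. Then*

$$(1+s_0)^2Ew_0\le C(1+t)^2, \tag{8.7}$$

$$t\le s_j+C\kappa\log\{\kappa(2+s_j)/\pi_j\},\qquad j=0,1. \tag{8.8}$$

*Proof of* (8.7). We may assume $s_0\ge1$, since $w_0\le1$. Put

$$\Delta=\tilde f-\theta,\qquad\delta=\|\Delta\|,\qquad\Gamma=\frac1{m+1}\sum_{i=0}^m\Delta(X_i)^2L_i.$$

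Then $E\Gamma=\delta^2$. By (A3) and $|\Delta|\le2B$, we have $\mathrm{Var}(\Gamma)\le C\delta^2/n$. Chebyshev's inequality gives $P(\Gamma<\delta^2/2)\le C/(n\delta^2)$. Using Lemma 8.2(c), we obtain

$$\tfrac12\delta^2Ew_0\le E(w_0\Gamma)+C/n=E\{v_0\Delta(X_I)^2\}+C/n.$$

On the other hand,

$$v_0\Delta(X_I)^2\le\sum_jv_j\{\mu_j-\theta(X_I)\}^2=\{\bar\mu-\theta(X_I)\}^2+V.$$

The right side has expectation at most $4t^2/n$. Hence $s_0^2Ew_0\le8t^2+C$, which proves (8.7).

*Proof of* (8.8) *for $j=0$.* Since $\rho\le\kappa(1+s_0)$, Lemma 8.3 gives

$$t^2\le s_0^2+A(1+s_0),\qquad A=C\kappa\log\{\kappa(2+s_0)/\pi_0\}.$$

We may take $A\ge1$. The bound is then at most $(s_0+A)^2$.

*Proof of* (8.8) *for $j=1$.* We may assume that $u=t-s_1\ge1$. Put $h=(Ew_0)^{1/2}\in(0,1]$.

On $\{w_0\le1/2\}$ we have $\Psi_1=-\log(1-w_0)\le2w_0$. The complementary event has probability at most $2h^2$. Hölder's inequality, with $3/4=1/12+2/3$, and (8.4) give

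$$\|\Psi_1\|_{4/3}\le2h^{3/2}+(2h^2)^{2/3}\|\Psi_1\|_{12}\le Ch^{4/3}\ell_1. \tag{8.9}$$

By (8.7),

$$\rho h\le\kappa(1+s_0)h\le C\kappa(1+t). \tag{8.10}$$

Since $s_1\le t$, this also implies

$$\ell_1\le\log\{C\kappa(2+t)/\alpha\}+\log(1/h).$$

The function $h^{1/3}\log(1/h)$ is bounded on $(0,1]$. Substituting (8.9) and (8.10) into (8.3) therefore yields

$$t^2-s_1^2\le C\kappa(1+t)\log\{\kappa(2+t)/\alpha\}.$$

Divide by $t+s_1$, which is at least $(1+t)/2$, and use $2+t\le(2+s_1)(1+u)$. With $A=C\kappa\ge1$, we obtain

$$u\le A\log\{\kappa(2+s_1)/\alpha\}+A\log(1+u).$$

Finally, $A\log(1+u)\le u/2+A\log(2A)$. Absorbing $u/2$ into the left side proves (8.8). ∎

*Proof of Lemma* 3.1. Condition on $\mathcal D$, the covariates, the number $N$ of updates, and the indices $I_1,\dots,I_N$ in the order in which they are drawn. Let $\mathbf y^{(0)}$ be the initial response vector, and let $\mathbf y^{(k)}$ be the vector after $k$ replacements. The weights are computed in reverse order:

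$$w^{(N)}=\pi,\qquad w^{(k-1)}=(1-1/n)\,U\big(w^{(k)},\mu^{(k)},y^{(k-1)}_{I_k}\big)+\pi/n.$$

The response $y^{(k-1)}_{I_k}$ is absent from $\mathbf y^{(k)},\dots,\mathbf y^{(N)}$ and is not used in $\mu^{(k)}$. It is therefore conditionally independent of $(w^{(k)},\mu^{(k)})$.

This response is real if $I_k\ne0$ and the index $I_k$ has not been drawn before. In that case put $\Delta_k=\theta(X_{I_k})-\tilde f(X_{I_k})$. Otherwise it is simulated and has mean $\mu_0^{(k)}$, and we put $\Delta_k=0$. Lemma 8.1(b) gives

$$Ew_1^{(k-1)}\le(1-1/n)(1+8\eta\Delta_k^2)Ew_1^{(k)}+\alpha/n.$$

By induction, $Ew_1^{(0)}\le\alpha\prod_k(1+8\eta\Delta_k^2)$. Each real response occurs at most once in this product, and the lemma follows. ∎

*Proof of Theorem* 3.2. Given $\mathcal D$, the sum in Lemma 3.1 has mean $m\|\tilde f-\theta\|^2=O_p(1)$. The sum is therefore $O_p(1)$. The conditional Markov inequality gives $1-\hat\lambda(x)=O_p(1/n)$. Since $|\hat\theta(x)-\hat f(x)|\le2B\{1-\hat\lambda(x)\}$, the theorem follows. ∎

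In the next three proofs we use the following consequences of (A2):

$$\Big|\sqrt{R(\hat\theta)}-\sqrt{R(\tilde\theta)}\Big|\le\sqrt{K/n},\qquad\Big|\sqrt{R(\hat f)}-\sqrt{R(\tilde f)}\Big|\le\sqrt{K/n}. \tag{8.11}$$

Also, averaging over $\mathcal D$ in Lemma 8.2(a) gives

$$nR(\tilde\theta)\le Et^2,\qquad Es_0^2=nR(\tilde f),\qquad Es_j^2=nR(\hat g_j)\quad(j\ge1). \tag{8.12}$$

*Proof of Lemma* 4.1 *and Theorem* 4.2. Here $s_0\ge\delta_0\sqrt n$, so $\kappa\le C$ by Lemma 8.2(d). Since $s_1\le2B\sqrt n$ and $\alpha\ge1/n$, inequality (8.8) gives

$$t\le s_1+C\log n.$$

Theorem 4.2(a) follows from Minkowski's inequality, (8.11), and (8.12).

Conditionally on $\mathcal D$, inequality (8.7) now gives $Ew_0\le C\{s_1^2+(\log n)^2\}/n$. When $\Lambda>2$ we have $\Lambda\le2(\Lambda-1)^2$. Lemma 8.2 therefore gives, still conditionally,

$$E\hat\lambda(X_0)=E(\Lambda w_0)\le2Ew_0+2E(\Lambda-1)^2\le2Ew_0+C/n.$$

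Averaging over $\mathcal D$ proves Lemma 4.1.

Put $a_n(x)=c_nE|\hat\theta(x)-\hat g(x)|$. Since $|\hat\theta-\hat g|\le2B\hat\lambda$, we have $\bar a_n=Ea_n(X_0)\to0$. By Markov's inequality, Theorem 4.2(b) holds with $\mathcal X_n=\{x:a_n(x)\le\bar a_n^{1/2}\}$. ∎

*Proof of Theorem* 5.1. Under (A3′), Lemma 8.2(d) gives $\kappa\le C$. The function $u\mapsto\log^2(e+u)$ is concave on $[0,\infty)$, so

$$E\log^2(2+s_j)\le C\log^2(2+Es_j^2). \tag{8.13}$$

Take the $L^2$ norm over $\mathcal D$ in (8.8), and use (8.12), (8.13), and $\pi_0\ge1/2$. This proves (5.1) and (5.2) with $\tilde\theta,\tilde f$ in place of $\hat\theta,\hat f$. By (8.11), changing back affects only the constant. ∎

*Proof of Theorem* 5.2. Given $\mathcal D$, apply Lemma 8.3 to an index $j$ that minimizes $s_j$. Then $s_j\le s_0$ and $\rho\le C(1+s_0)$, so

$$t^2\le\min_js_j^2+C(1+s_0)\log\{M(2+s_0)\}.$$

Average over $\mathcal D$, and apply the Cauchy–Schwarz inequality, (8.12), and (8.13). ∎

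*Proof of Theorem* 6.1. Let $e_1(x),e_2(x),\dots$ be the binary digits of $x$, coded as $\pm1$. Under the uniform law they are independent fair signs. Put $\delta=r/\sqrt n$, which is at most $1/2$ when $r_0\ge2$, and let $\theta_j=\delta e_j$.

Let $P_j$ be the law of the sample under $\theta_j$, and let $P_0$ be its law under $\theta=0$. With $\xi_{ij}=e_j(X_i)Y_i$, the likelihood ratios $Z_j=dP_j/dP_0$ are

$$Z_j=\prod_{i=1}^n(1+\delta\xi_{ij})\ \text{ in (i)},\qquad Z_j=\exp\Big(\delta\sum_{i=1}^n\xi_{ij}-\frac{r^2}2\Big)\ \text{ in (ii)}.$$

Under $P_j$, the $\xi_{ij}$ are i.i.d. with mean $\delta$; they are signs in (i) and normal in (ii). Hence $\log Z_j$ has a mean $\nu>0$ and a standard deviation $\tau\in[r/2,2r]$. By the Berry–Esseen theorem, the distribution function of $\zeta=(\log Z_j-\nu)/\tau$ is within $C/\sqrt n\le C/r$ of the standard normal one. All constants in this proof are absolute.

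*The estimator $\hat g$.* Take $N=\lceil e^\nu\rceil$, and define

$$\bar P=\frac1N\sum_{j=1}^NP_j,\qquad\bar Z=\frac1N\sum_{j=1}^NZ_j,\qquad p_j=\frac{Z_j}{N\bar Z},\qquad\hat g=\delta\sum_{j=1}^Np_je_j.$$

This is the posterior mean under the uniform prior on $\theta_1,\dots,\theta_N$. By symmetry, its risk is the same at all $\theta_j$. That risk is at most $\delta^2$, the risk of the zero estimator.

For large $r$ we have $P_j(Z_j\le N/100)\ge1/3$. Also $P_j(\bar Z<1/10)=\bar P(\bar Z<1/10)\le1/10$. Hence $P_j(p_j\le1/10)\ge7/30$, and

$$R_{\theta_j}(\hat g)\ge\delta^2E_j(1-p_j)^2\ge\delta^2/6.$$

*Reduction to one event.* By Jensen's inequality, we may assume that $T$ is not randomized. For $b>0$ let

$$A_b=\{\bar Z\le b,\ \max_jp_j\ge1/2\}.$$

On $A_b$ we have $\|\hat g\|^2\ge\delta^2/4$, and so

$$\|T-\hat g\|^2\ge\|\hat g\|^2/2-\|T\|^2\ge\delta^2/8-\|T\|^2.$$

Since $\hat g$ is the posterior mean and $d\bar P/dP_0=\bar Z$,

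$$\max_j\{R_{\theta_j}(T)-R_{\theta_j}(\hat g)\}\ge E_{\bar P}\|T-\hat g\|^2\ge\frac{\delta^2}8\bar P(A_b)-bR_0(T). \tag{8.14}$$

*The probability of the event.* Take $b=\sqrt r$, and assume $b>32$. Then $A_b$ contains the intersection of

$$E_1=\{16N\le Z_j\le bN/2\},\qquad E_2=\Big\{\sum_{l\ne j}Z_l\le16N\Big\}.$$

The event $E_1$ says that $\zeta$ lies in a subinterval of $[0,1]$ of length $\log(b/32)/\tau$. Hence $P_j(E_1)\ge c\log r/r$ for $r\ge r_0$.

Fix $l\ne j$ and condition on $(\xi_{ij})_{i\le n}$. Under $P_j$, the variables $\xi_{il}$ are obtained by multiplying the $\xi_{ij}$ by independent fair signs. In setting (i), $Z_l$ therefore has conditional mean one. In setting (ii), its conditional mean is

$$e^{-r^2/2}\prod_i\cosh(\delta\xi_{ij})\le\exp\Big\{\frac{\delta^2}2\Big(\sum_i\xi_{ij}^2-n\Big)\Big\}.$$

In that setting $\sum_i\xi_{ij}^2=(r+\zeta)^2+Q$, where $Q$ is $\chi^2_{n-1}$ and independent of $\zeta$. We have $P(Q\le n)\ge1/2$. On $E_1\cap\{Q\le n\}$ the last display is at most $\exp(2r^4/n)\le e^2<8$.

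In both settings, Markov's inequality now gives $P_j(E_2\mid E_1)\ge1/4$. Thus $\bar P(A_b)\ge c\log r/r$.

*Conclusion.* Since $bR_0(T)\le r/n$, inequality (8.14) gives, for some $j$ and all $r\ge r_0$,

$$R_{\theta_j}(T)\ge R_{\theta_j}(\hat g)+c\,r\log r/n.$$

As $R_{\theta_j}(\hat g)\le r^2/n$, taking square roots completes the proof. ∎

*Proof of Proposition* 6.2. Use the construction in setting (i) with $\delta=1$ and $N=2^{n-1}$. Under $P_j$ we have $Z_j=2N$. By Markov's inequality, $\sum_{l\ne j}Z_l\le2N$ with probability at least $1/2$. Hence $\bar P(A_4)\ge1/2$, and (8.14) gives the result. ∎
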